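# On Least Favourable Sensors in Multi-Observation POMDPs: A Characterization for Fixed Support and Undecidability in General

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *multi-observation* POMDP, the agent's sensor is an unknown member of a finite family. We ask which families *collapse*, in the sense that one known sensor yields the same optimal value in every finite-horizon task. Tasks have arbitrary dynamics and rewards, and the sensors read a feature of the state.

We first give an exact, polynomial-time criterion for families whose members can all emit the same observations, which includes all fixed-support families. The criterion combines Blackwell's garbling order with Rubin's ignorability condition. It follows from a zero–one law: for such families, replacing the sensor used in planning by another member is either harmless in every task or lowers the value from almost one to almost zero in some task.

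We then prove that collapse is undecidable for general families, even when the numbers of sensors, features and observations are fixed. It is also undecidable whether an unknown member of a family is always at least as valuable as a given known sensor. For a family with one member, Blackwell's theorem decides this by a linear program.

## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent that controls a system and sees it only through a sensor [11]. The sensor is usually assumed to be known exactly. Multi-observation POMDPs (MO-POMDPs) replace it by a finite family of candidates, one of which an adversary fixes for the whole run [2]. They are the multi-environment POMDPs whose environments share their dynamics and rewards.

The simplest way to handle such a family is to plan for its worst member. When this is correct, the robust problem is an ordinary POMDP. Bovy et al. [3] use this approach for sensors that reveal the state with an unknown constant probability, relying on a monotonicity result of Chen and Liew [5]. They also prove that slightly richer sensor uncertainty makes planning PSPACE-hard. They note that the monotonicity property is restrictive, but do not determine which families have it.

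For known sensors, the meaning of "worse" is settled. By Blackwell's theorem [1], one sensor is never more valuable than another exactly when it can be obtained from the other by adding noise. An agent that does not know its sensor cannot tell how much noise to add. It may also misread its observations, and this error accumulates over time. Blackwell's theorem therefore does not say when a family has a worst member.

### Contributions

We study sensor families over all finite-horizon tasks. A sensor reads a feature of the state, and several states may share a feature.

1. **An exact criterion.** Suppose all members of a family can emit the same observations. Then the family is equivalent to a single sensor if and only if every member is a *safe upgrade* of one fixed member, a condition that can be tested in polynomial time (Theorem 4).
2. **A zero–one law.** Consider a nominal sensor that can emit every observation. Under a safe upgrade, an optimal policy for the nominal sensor keeps its value. Under any other sensor, there are tasks in which every such policy drops from a value near one to a value near zero (Theorem 3). This can happen even if the true sensor is noiseless.
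3. **Undecidability.** For general families, it is undecidable whether the family is equivalent to a single sensor, and whether it is at least as valuable as a given sensor (Theorem 5). The input consists only of memoryless sensors. Hence Blackwell's theorem has no decidable counterpart for uncertain sensors in POMDPs.

**Outline.** Sections 2 and 3 cover related work and definitions. Section 4 gives two general tools. Section 5 proves the criterion, and Section 6 proves undecidability. The appendices contain complete proofs.

## 2 Related Work

Multi-environment POMDPs and MO-POMDPs are studied in [2]. Their finite-horizon value problem is PSPACE-complete [4], and [3] classifies many subclasses. The closest results to ours are the monotonicity theorem of [5] and its use in [3]. The positive half of Theorem 3 extends that theorem by the standard convexity argument for garbled sensors [22]. Saghafian [19] gives Blackwell-type sufficient conditions for a worst model in a recursive formulation of ambiguous POMDPs. Kraske et al. [12] study how much observation error a given policy tolerates in a given POMDP.

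In statistics, Huber and Strassen [10] construct least favourable pairs for robust tests between two hypotheses. Morris and Shin [16] study one-step decisions with a misperceived experiment, and Wang [21] compares sets of experiments in one-step decisions. Greenshtein [8] and de Oliveira [7] compare sequential experiments by garblings that respect the order of time. Lemma 2 is that criterion combined with the minimax theorem. Condition (U1) below is the ignorability condition from the theory of missing data [9, 18]. The tasks that prove it necessary are calibration tests in the sense of Dawid [6].

Infinite-horizon POMDP problems are known to be undecidable through probabilistic automata [14, 17]. We borrow from that literature the use of squares to test equalities. Those reductions store the computation in the transition function, whereas our instances have no transition function.

## 3 Preliminaries

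We write $[n]=\{1,\dots,n\}$, and $\Delta(B)$ for the distributions on a finite set $B$.

### 3.1 Sensors and Tasks

Fix a finite set $X$ of *features*. A *sensor* with finite observation set $Z$ is a row-stochastic matrix $O\in[0,1]^{X\times Z}$. A sensor $Q$ is a *garbling* of $O$ if $Q=OK$ for a row-stochastic matrix $K$.

**Definition 1 (Task).** A task is a tuple $\tau=(S,A,T,R,b,H,\varphi)$. It consists of finite sets of states $S$ and actions $A$, transitions $T\colon S\times A\to\Delta(S)$, rewards $R\colon S\times A\to\mathbb R$, an initial distribution $b$, a horizon $H$, and a feature map $\varphi\colon S\to X$.

A task and a sensor $O$ form a POMDP. At each time $t\in[H]$, the agent sees $z_t\sim O(\varphi(s_t),\cdot)$ and then chooses $a_t$. Policies are randomized and may depend on all earlier observations and actions. Rewards are not observed. We write $V^\pi_\tau(O)$ for the expected total reward of $\pi$, and $V_\tau(O)$ for its maximum.

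### 3.2 Sensor Families

A *family* $\mathcal O=(O_i)_{i\in[n]}$ consists of sensors on the same sets $X$ and $Z$. With a task, it forms a MO-POMDP of value

$$V_\tau(\mathcal O)=\max_\pi\min_{i}V^\pi_\tau(O_i)=\min_{p\in\Delta([n])}\max_\pi\sum_i p_iV^\pi_\tau(O_i).\tag{1}$$

The second equality is the minimax theorem, which applies because policies are equivalent to mixtures of finitely many deterministic policies [13].

**Definition 2.** Each of the following conditions is required for all tasks $\tau$.

- $\mathcal O$ *dominates* a sensor $Q$ if $V_\tau(\mathcal O)\ge V_\tau(Q)$.
- $\mathcal O$ *collapses* if one sensor $Q$, on any finite observation set, satisfies $V_\tau(\mathcal O)=V_\tau(Q)$.
- A member $O_i$ is *least favourable* if $V_\tau(\mathcal O)=V_\tau(O_i)$.
- $\mathcal O$ has the *saddle-point property* if $V_\tau(\mathcal O)=\min_iV_\tau(O_i)$.

The last condition says that being told the sensor never improves the worst-case value.

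A family has a *common alphabet* if its members have the same nonzero columns. We then delete the other columns. The fixed-support condition of [3], under which all members have the same nonzero entries, is a special case.

### 3.3 Decision Problems and Encodings

**Problem 1 (Collapse).** Given a family $\mathcal O$, does it collapse?

**Problem 2 (Domination).** Given a family $\mathcal O$ and a sensor $Q$, does $\mathcal O$ dominate $Q$?

Sensors are given as tables of rationals in binary.

## 4 Collapse and Causal Conversion

We first relate the conditions of Definition 2. Full proofs are in Appendix A.

**Proposition 1.** *A family collapses if and only if it has a least favourable member. Such a family has the saddle-point property. For families with a common alphabet, the three conditions are equivalent.*

*Proof sketch.* A task can begin with a long phase in which the agent learns its sensor. A sensor equivalent to the family must therefore have value $\min_iV_\tau(O_i)$. Concatenating tasks shows that one member always attains this minimum. If no member does so, and the alphabet is common, an early choice between two tasks violates the saddle-point property. ∎

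Next we express domination without tasks. Let $Q$ have observation set $Y$. A *converter* of length $H$ reads $z_1,\dots,z_H$ in order. After reading $z_t$, it outputs $y_t\in Y$ at random, based on everything read and output so far. Write $K(\mathbf y\,\|\,\mathbf z)$ for the probability of the output $\mathbf y$ on the input $\mathbf z$. The converter is *exact for the prior* $p$ if

$$\sum_ip_i\sum_{\mathbf z}K(\mathbf y\,\|\,\mathbf z)\prod_{t=1}^HO_i(x_t,z_t)=\prod_{t=1}^HQ(x_t,y_t)\qquad\text{for all }\mathbf x,\mathbf y.\tag{2}$$

**Lemma 2.** *We have $V_\tau(\mathcal O)\ge V_\tau(Q)$ for all tasks of horizon $H$ if and only if every prior has an exact converter of length $H$.*

*Proof sketch.* An exact converter lets the agent run a policy designed for $Q$. If there is none, a separating hyperplane supplies the rewards of a task in which $Q$ is better. ∎

## 5 Families with a Common Alphabet

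Suppose an agent plans for a nominal sensor $N$, while the true sensor is $O$. Full proofs for this section are in Appendix B.

Assume that $N$ has no zero column. Group two observations together if their columns in $N$ are proportional, since they then lead to the same nominal belief. Let $C$ be the set of these classes. Let $\bar N$ and $\bar O$ be the sensors obtained from $N$ and $O$ by summing the columns within each class. We denote their columns by $\bar N_c$ and $\bar O_c$.

**Definition 3 (Safe upgrade).** $O$ is a *safe upgrade* of $N$ if

- **(U1)** $\bar O_c$ is a nonnegative multiple of $\bar N_c$ for every $c\in C$, and
- **(U2)** $\bar N$ is a garbling of $\bar O$.

Condition (U1) allows the frequency of each class to change, but keeps its meaning fixed. Condition (U2) says that the change in frequencies makes the sensor at least as informative.

**Theorem 3 (Zero–one law).** *Let $N$ and $O$ be sensors on $X$ and $Z$, where $N$ has no zero column.*

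1. *If $O$ is a safe upgrade of $N$, then every task has an $N$-optimal policy $\pi$ with $V^\pi_\tau(O)\ge V_\tau(N)$. The policy does not depend on $O$.*
2. *Otherwise, for every $\varepsilon\in(0,1/2)$ there is a task with total reward in $[0,1]$ such that $V_\tau(N)\ge1-\varepsilon$, while every $N$-optimal policy $\pi$ has $V_\tau^\pi(O)\le\varepsilon$.*

*Proof sketch.* Under (U1), the nominal beliefs remain correct. Part 1 then follows from (U2) and convexity of the value function.

For part 2, the agent observes many independent features. It then either abstains or reports a posterior for each feature, and it is paid if the report is calibrated. Only reports with prescribed frequencies are allowed. If (U1) fails, we choose the frequencies so that an optimal report nearly equals the nominal posteriors, which are miscalibrated under $O$. If only (U2) fails, we choose them so that under $O$ the agent abstains. ∎

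**Theorem 4.** *Let $\mathcal O$ have a common alphabet. A member $O_j$ is least favourable if and only if every $O_i$ is a safe upgrade of $O_j$. Hence collapse and the saddle-point property are decidable in polynomial time for such families.*

*Proof.* Part 1 of Theorem 3 gives sufficiency. Conversely, let $O_j$ be least favourable. In every task, a policy attaining $V_\tau(\mathcal O)$ is $O_j$-optimal and earns at least $V_\tau(O_j)$ under every $O_i$. Part 2 excludes this unless each $O_i$ is a safe upgrade.

Condition (U1) is checked directly, and (U2) is a linear program. Proposition 1 gives the last claim. ∎

**Erasure sensors.** Let $|X|\ge2$. Suppose $N$ outputs a blank with probability $e(x)\in(0,1)$ and otherwise reveals $x$. An erasure sensor with rates $e'$ is a safe upgrade exactly when $e'=ke$ for a constant $k\le1$. Constant rates give the monotonicity used in [3, 5]. Merely requiring $e'(x)\le e(x)$ for every $x$ does not suffice.

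**Confusion matrices.** Suppose the columns of $N$ are linearly independent. Under (U1), the columns of $O$ are multiples of those of $N$, and both sets of columns sum to the all-ones vector. Hence $O=N$. A family of two or more distinct invertible confusion matrices therefore never collapses. For example, part 2 of Theorem 3 applies when the agent plans for a binary symmetric sensor with error rate 2% and the true rate is 1% or 0%.

## 6 Undecidability for General Families

Without a common alphabet, an observation can rule out some members. The agent may then change its behaviour at no cost under those members. We show that this makes the problem undecidable. Full proofs are in Appendix C.

**Theorem 5.** *Collapse, domination and the saddle-point property are undecidable. Each is complete for the co-recursively enumerable sets, already for certain fixed numbers of sensors, features and observations.*

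The reduction passes through a stopping problem. There are finitely many hypotheses $i\in I$. Under hypothesis $i$, a label $\ell\in\Lambda$ is drawn from a distribution $\rho_i$. Each later step independently produces a letter $a\in\Sigma$ with probability $P_i(a)$, and otherwise ends the process. An observer who does not know $i$ may end the process earlier. The goal is a lifetime with the same geometric law under every hypothesis.

Formally, a *survival rule* of depth $h\le\infty$ assigns a number $\alpha(\ell,u)\in[0,1]$ to every label $\ell$ and finite word $u$ of length at most $h$, with $\alpha(\ell,ua)\le\alpha(\ell,u)$. Write $P_i(u)$ for the product of $P_i$ over the letters of $u$. The rule is *$\nu$-geometric* if

$$\sum_{\ell\in\Lambda}\sum_{u\in\Sigma^t}\rho_i(\ell)P_i(u)\,\alpha(\ell,u)=\nu^t\qquad\text{for all }i\in I\text{ and all finite }t\le h.\tag{3}$$

**Lemma 6.** *From a two-counter machine and an input, one can compute finite sets $I,\Lambda,\Sigma$ and rational data $\nu>0$, $\rho_i$, $P_i$ with the following properties.*

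1. *The sets depend only on the machine, $|I|\ge2$, and $s_i:=\sum_aP_i(a)$ satisfies $3\nu\le s_i\le1/2$.*
2. *If the machine runs forever, there is a $\nu$-geometric rule of infinite depth that equals $1$ on the empty word.*
3. *If the machine halts, there is a finite depth for which no $\nu$-geometric rule exists.*

*Proof sketch.* Letters are steps of the machine, and the likelihoods are monomials in its configuration. One linear combination of the likelihoods is nonnegative and vanishes only on legal configurations. So (3) forces all surviving words to be legal. A further hypothesis forces some actual computation to survive. Conversely, if the computation is infinite, auxiliary labels can cancel its effect on every likelihood. ∎

*Proof sketch of Theorem 5.* On one kind of feature, sensor $i$ reveals a hidden bit together with a letter drawn from $P_i$. The target $Q$ reveals the bit with probability $\nu$. The converter's decisions to forward the bit form a survival rule.

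Equation (2) constrains only an average over hypotheses, whereas (3) constrains each one. A second kind of feature closes this gap. Under the uniform prior, it forces the converter to produce an output that, together with the hidden feature, identifies the sensor. The converter itself learns only a label. After that output, (2) becomes (3). ∎

**Corollary 7.** *When $\mathcal O$ does not dominate $Q$, no computable function of $(\mathcal O,Q)$ bounds the least horizon of a task that witnesses this.*

*Proof.* For fixed $H$, the condition of Lemma 2 is a first-order sentence over the reals, so it is decidable [20]. A computable bound would therefore decide Problem 2. ∎

## 7 Conclusion

For families with a common alphabet, robust planning reduces to a single POMDP in every task exactly when all members are safe upgrades of one member. For general families, the same question is undecidable.

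Our negative results use purpose-built tasks in which many states share a feature. We do not characterize least favourable sensors when the feature map must be injective. The number of sensors in Theorem 5 is fixed but large, and the smallest number that gives undecidability remains open.

## A Proofs for Section 4

### A.1 Least Favourable Members

*Proof of Proposition 1.* We always have $V_\tau(\mathcal O)\le\min_iV_\tau(O_i)$. So a least favourable member gives both collapse and the saddle-point property.

Tasks can be concatenated by drawing a fresh initial state when one task ends. For a known sensor, the values then add.

**Collapse gives a least favourable member.** Let $\mathcal O$ collapse to $Q$. Form $\tau_L$ by prefixing $\tau$ with $L$ reward-free passes through all features in a fixed order. This does not change the value of any known sensor.

As $L\to\infty$, the agent can identify its sensor matrix with probability tending to one. Hence

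$$V_\tau(Q)=V_{\tau_L}(Q)=V_{\tau_L}(\mathcal O)\longrightarrow\min_iV_\tau(O_i).$$

So $V_\tau(Q)=\min_iV_\tau(O_i)$ for every task. Suppose that each $i$ had a task $\tau_i$ with $V_{\tau_i}(O_i)>V_{\tau_i}(Q)$. On the concatenation of these tasks, every $O_i$ would be strictly better than $Q$, a contradiction. Thus some member has the same value as $Q$ in every task.

**The saddle-point property.** Assume a common alphabet and the saddle-point property. It suffices to find a member that minimizes $V_\tau(O_i)$ in every task. Suppose there is none.

Among the value vectors $(V_\tau(O_i))_i$, choose one, $f$, whose set of minimizers is smallest. Choose another, $g$, for which some minimizer of $f$ is not a minimizer. The two sets of minimizers are disjoint, since otherwise $f+g$ would have fewer minimizers than $f$.

Let $j$ minimize $f$ among the minimizers of $g$. Let $k$ minimize $g$ on the nonempty set $\{i:f_i<f_j\}$. Then $g_k>g_j$. Shift the total rewards so that $f_j=g_k=0$. Now $\max(f_i,g_i)\ge0$ for all $i$, while $g_j<0$ and $f_k<0$.

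Consider a task whose first feature is uniform and whose first action selects one of these two tasks. Pad their horizons if necessary. Under $O_i$, its value is $\max(f_i,g_i)$. The minimum is $0$, attained at both $j$ and $k$.

Every first observation has positive probability under both sensors. A policy with value $0$ under $O_j$ must therefore always select the first task, and one with value $0$ under $O_k$ must always select the second. So the value of the family is negative, a contradiction. ∎

### A.2 Converters

*Proof of Lemma 2.* Suppose exact converters exist. Fix a task, a prior $p$, and a $Q$-optimal policy $\pi$. Feed the observations to the converter for $p$, and feed its outputs to $\pi$.

When the sensor is drawn from $p$, the probability of states $\mathbf s$, outputs $\mathbf y$ and actions $\mathbf a$ is

$$b(s_1)\prod_{t<H}T(s_t,a_t)(s_{t+1})\prod_{t\le H}\pi(a_t\mid y_{\le t},a_{<t})$$

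times the left side of (2) at $x_t=\varphi(s_t)$. By (2), this is their probability under $Q$ and $\pi$. Equation (1) now gives $V_\tau(\mathcal O)\ge V_\tau(Q)$.

Conversely, suppose $p$ has no exact converter. As $K$ varies, the left sides of (2) form a polytope in $\mathbb R^{X^H\times Y^H}$, because converters are mixtures of deterministic converters. Some linear functional $U$ is strictly larger at the right side of (2) than anywhere on this polytope.

Take a task with independent uniform features and action set $Y$. Its state records all features and actions so far, and its only reward is $|X|^HU(\mathbf x,\mathbf y)$ at time $H$. Policies for $\mathcal O$ are exactly converters. Under $Q$, the agent can copy its observations. By (1), $V_\tau(\mathcal O)<V_\tau(Q)$. ∎

## B Proofs for Section 5

### B.1 Safe Upgrades

*Proof of Theorem 3, part 1.* For $\beta\in\mathbb R_{\ge0}^S$, let $W_t(\beta)$ be the optimal reward under $N$ from time $t$ on, given the unnormalized belief $\beta$ after observation $t$. Set $W_{H+1}=0$. Each $W_t$ is a maximum of linear functions, so it is positively homogeneous and subadditive.

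Write $\beta\circ\bar N_c$ for the vector with entries $\beta(s)\bar N(\varphi(s),c)$. By homogeneity, the Bellman equation can be written over classes:

$$W_t(\beta)=\max_a\Big[\beta\cdot R(\cdot,a)+\sum_{c}W_{t+1}\big((\beta T_a)\circ\bar N_c\big)\Big].$$

Let $\pi$ choose a maximizing action as a function of the time and the normalized nominal belief. It is $N$-optimal and depends only on the classes observed.

By (U1), after any class history that is possible under $O$, the true posterior given that history equals the nominal belief. By (U2), $\bar N=\bar OK$ for some $K$. So for every $\beta\ge0$,

$$\sum_cW_t(\beta\circ\bar O_c)=\sum_{c'}\sum_cW_t\big(K(c,c')\,\beta\circ\bar O_c\big)\ge\sum_{c'}W_t(\beta\circ\bar N_{c'}).\tag{4}$$

Backward induction using (4) shows that, under $O$, the policy earns at least $W_t(\beta)$ from belief $\beta$ at time $t$. Applying (4) with $t=1$ and $\beta=b$ gives $V^\pi_\tau(O)\ge V_\tau(N)$. ∎

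### B.2 All Other Sensors

*Proof of Theorem 3, part 2.* Put $\beta_c=\bar N_c/\|\bar N_c\|_1$. These distributions on $X$ are pairwise distinct. Let

$$\mu_N(c)=\|\bar N_c\|_1/|X|,\qquad\mu_O(c)=\|\bar O_c\|_1/|X|$$

be the class probabilities for a uniform feature.

**The task.** Its parameters are $\mu\in\Delta(C)$, $\theta\in[0,1]$, $\eta>0$ and $H$. The features $x_1,\dots,x_H$ are independent and uniform, and the state records them. Only the last action matters.

The agent may abstain and receive $\theta$. It may instead submit an *admissible* report $\mathbf r\in C^H$, meaning one whose class frequencies are within $\eta$ of $\mu$ in every coordinate. Define

$$F_{c,x}(\mathbf r)=\frac1H\sum_t\mathbf 1[r_t=c]\big(\mathbf 1[x_t=x]-\beta_c(x)\big).$$

The report earns $1$ if $\|F(\mathbf r)\|_\infty\le\eta$, and $0$ otherwise.

Every observation sequence has positive probability under $N$. So an $N$-optimal policy takes an $N$-optimal last action after every sequence.

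Fix an observation sequence with classes $\mathbf c=(c_1,\dots,c_H)$. Under $N$, the features are then independent with laws $\beta_{c_t}$, and $F(\mathbf r)$ has mean

$$M_{c,x}(\mathbf r)=\frac1H\sum_t\mathbf 1[r_t=c]\big(\beta_{c_t}(x)-\beta_c(x)\big).$$

By Chebyshev's inequality, $\|F(\mathbf r)-M(\mathbf r)\|_\infty>\eta$ has probability at most $q_H=|C||X|/(H\eta^2)$. This gives two facts about the nominal posterior.

- If $\mathbf c$ is admissible, reporting $\mathbf c$ earns at least $1-q_H$ in expectation.
- A report with $\|M(\mathbf r)\|_\infty>2\eta$ earns at most $q_H$ in expectation.

**Case 1: (U1) fails.** Then $|C|\ge2$, and the array

$$D_{c,x}=\bar O(x,c)/|X|-\mu_O(c)\beta_c(x)$$

is nonzero. Let $\sigma=\min_{c\ne c'}\|\beta_c-\beta_{c'}\|_2^2$. Take $\mu=\mu_O$ and $\theta=1-\varepsilon$, and choose $\eta$ so that

$$\eta+6|C|\eta/\sigma<\|D\|_\infty.$$

Abstaining shows that $V_\tau(N)\ge1-\varepsilon$.

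Let $q_H<\varepsilon$, and suppose $\mathbf c$ is admissible. By the two facts, every $N$-optimal action is a report with $\|M(\mathbf r)\|_\infty\le2\eta$. For such a report,

$$\frac1H\sum_t\|\beta_{c_t}-\beta_{r_t}\|_2^2=\frac1H\sum_t\big(\|\beta_{c_t}\|_2^2-\|\beta_{r_t}\|_2^2\big)-2\sum_{c,x}\beta_c(x)M_{c,x}(\mathbf r).$$

The first term is at most $2|C|\eta$, because both sequences are admissible. The second has absolute value at most $4|C|\eta$. So $\mathbf r$ and $\mathbf c$ differ in at most a fraction $6|C|\eta/\sigma$ of positions. Therefore

$$\|F(\mathbf r)-F(\mathbf c)\|_\infty\le6|C|\eta/\sigma.$$

Now let the true sensor be $O$, and let $H\to\infty$. By the law of large numbers, $\mathbf c$ is admissible with probability tending to one, and $F(\mathbf c)\to D$ in probability. By the choice of $\eta$, with probability tending to one every $N$-optimal action earns $0$.

**Case 2: (U1) holds and (U2) fails.** Take $\mu=\mu_N$ and $\theta=\varepsilon/2$. We claim that the following holds for some $\eta>0$ and all $H$. If the frequencies of $\mathbf c$ are within $\eta$ of $\mu_O$, then every admissible report has $\|M(\mathbf r)\|_\infty>2\eta$.

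Otherwise, let $\eta\to0$ and take a limit point $J\in\Delta(C\times C)$ of the joint frequencies of counterexamples $(\mathbf c,\mathbf r)$. Its marginals are $\mu_O$ and $\mu_N$, and

$$\sum_cJ(c,c')\beta_c=\mu_N(c')\beta_{c'}\qquad\text{for all }c'.$$

By (U1), $\bar O_c=|X|\mu_O(c)\beta_c$. Set $K(c,c')=J(c,c')/\mu_O(c)$, with arbitrary stochastic rows where $\mu_O(c)=0$. Then $\bar OK=\bar N$, which contradicts the failure of (U2).

Fix such an $\eta$, and let $H\to\infty$. Under $N$, reporting $\mathbf c$ whenever it is admissible gives a value tending to one. Under $O$, every $N$-optimal policy abstains with probability tending to one. Its value is therefore at most $\varepsilon$ for large $H$. ∎

## C Proofs for Section 6

A two-counter machine has increment instructions, a halt instruction, and instructions of the form "if $c=0$, go to $q'$; otherwise decrement $c$ and go to $q''$". There is a fixed such machine whose halting problem, with the initial counter values as input, is complete for the recursively enumerable sets [15].

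### C.1 Survival Rules

*Proof of Lemma 6.* We first turn the machine into a graph with three integer counters, and then define the likelihoods.

**The graph.** The third counter $c_3$ starts at zero. Edges may change counters, and a vertex may *assert* that one counter is zero. Each instruction is a vertex. An increment is an edge, and the halt vertex has no outgoing edge.

A conditional instruction at $q$ has two branches, built from fresh vertices.

- The first passes through a vertex asserting $c=0$ and goes to $q'$.
- The second decrements $c$ and enters a loop that decrements $c$ and increments $c_3$. It leaves this loop through a vertex asserting $c=0$. It then enters a loop that decrements $c_3$ and increments $c$. It leaves through a vertex asserting $c_3=0$ and goes to $q''$.

Subdivide every self-loop into two edges, placing the counter change on the first. A *legal run* is a path from the initial configuration that satisfies all assertions. Counters may become negative.

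At each branching, the choice is between decrementing a counter and asserting that it is zero. The *faithful run* makes the assertion whenever it is true. It simulates the machine and keeps all counters nonnegative.

A legal run can leave the faithful run only by decrementing a counter from zero. It is then trapped in a loop that keeps decreasing that counter. So if the faithful run halts after $t_0$ edges, then

$$\text{every legal run of length }t>t_0\text{ ends with some counter at most }-(t-t_0)/2.\tag{5}$$

**Configurations.** Encode a configuration by $v\in\mathbb Z^d$, with one indicator coordinate per vertex and one coordinate per counter. Let $v^0$ be the initial configuration. Each edge $a$ adds a fixed vector $\Delta_a$, whose negative entries are at most two entries equal to $-1$. Define

$$g(v)=\sum_q(2^{-v_q}-1)(2^{-v_q}-\tfrac12)+\sum_{q\text{ asserts }c=0}(2^{-v_q}-1)^2(2^{-v_c}-1)^2.$$

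Every term is nonnegative on $\mathbb Z^d$. Thus $g(v)=0$ exactly when all vertex coordinates lie in $\{0,1\}$ and the assertions of the occupied vertices hold.

There are no self-loops, so applying an edge at the wrong vertex creates a vertex coordinate $-1$. Hence a word of edges is a legal run exactly when $g$ vanishes after each of its prefixes.

Let $E=\{0,1,2\}^d$, and put $\chi_e(v)=2^{-\langle e,v\rangle}$ for $e\in E$. The function $g$ is a linear combination of the $\chi_e$.

**Interpolation.** Let $B=\{w\in\{0,1,2\}^d:g(w)=0\}$. Every $v\in\mathbb Z_{\ge0}^d$ with $g(v)=0$ has coefficients $L_w(v)$ such that

$$\chi_e(v)=\sum_{w\in B}L_w(v)\chi_e(w)\quad\text{for all }e\in E,\qquad|L_w(v)|\le8^d.\tag{6}$$

To see this, let $l_0,l_1,l_2$ be the quadratic Lagrange polynomials for the nodes $1,\frac12,\frac14$. They are bounded in absolute value by $8$ on $[0,1]$. With $L_w(v)=\prod_jl_{w_j}(2^{-v_j})$, the identity holds when summed over all $w\in\{0,1,2\}^d$.

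If $L_w(v)\ne0$, then $w_j=v_j$ whenever $v_j\le2$. So $w$ has the same vertex coordinates as $v$, and every counter that vanishes in $v$ vanishes in $w$. Hence $w\in B$.

**The instance.** Let $\Sigma$ consist of the edges and one letter $\mathsf{idle}$, with $\Delta_{\mathsf{idle}}=0$. We may assume that there is at least one edge. Put

$$I=E\cup\{*\},\qquad\Lambda=B\cup\{\mathsf{start}\},\qquad\gamma=\frac1{32|\Sigma|},\qquad\nu=\frac\gamma3,\qquad\delta=\frac1{4\cdot8^d}.$$

The label $\mathsf{start}$ has position $v(\mathsf{start})=v^0$ and weight $\omega(\mathsf{start})=\delta$. A label $w\in B$ has position $w$ and weight $1$. For $e\in E$, define

$$G_e=\sum_\ell\omega(\ell)\chi_e(v(\ell)),\qquad\rho_e(\ell)=\frac{\omega(\ell)\chi_e(v(\ell))}{G_e},\qquad P_e(a)=\gamma\chi_e(\Delta_a).$$

For the remaining hypothesis, let $\rho_*(\mathsf{start})=1$, let $P_*(a)=\gamma$ for every edge, and let $P_*(\mathsf{idle})=0$. Since $\chi_e(\Delta_a)\le16$, we have $\gamma\le s_i\le1/2$. This proves property 1.

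Let $v(\ell,u)$ be $v(\ell)$ plus the vectors of the letters of $u$. Equation (3) becomes

$$3^t\sum_{\ell}\sum_{u\in\Sigma^t}\alpha(\ell,u)\,\omega(\ell)\,\chi_e(v(\ell,u))=G_e\qquad(e\in E),\tag{7}$$

$$3^t\sum_{u\in(\Sigma\setminus\{\mathsf{idle}\})^t}\alpha(\mathsf{start},u)=1.\tag{8}$$

**The machine runs forever.** Let $u^t$ be the first $t$ edges of the faithful run, and let $v^t$ be the configuration they reach. For $w\in B$, put

$$b_t(w)=1+\delta\big(L_w(v^0)-L_w(v^t)\big)\in[\tfrac12,\tfrac32].$$

Define $\alpha(\mathsf{start},u^t)=3^{-t}$ and $\alpha(w,\mathsf{idle}^t)=3^{-t}b_t(w)$. Let $\alpha$ vanish elsewhere. This is a survival rule, since $b_0(w)=1$ and $b_{t+1}(w)\le3b_t(w)$.

Equation (8) is immediate. By (6), the left side of (7) is

$$\delta\chi_e(v^t)+\sum_wb_t(w)\chi_e(w)=\delta\chi_e(v^0)+\sum_w\chi_e(w)=G_e.$$

This proves property 2.

**The machine halts.** Suppose $\alpha$ is a $\nu$-geometric rule of depth $h>t_0$. Take the linear combination of the equations (7) that produces $g$. Its right side is zero, because $g$ vanishes at the position of every label. Since $g\ge0$, it follows that $g(v(\ell,u))=0$ whenever $\alpha(\ell,u)>0$.

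If $\alpha$ is positive on a word, it is positive on all its prefixes. So by (8), $3^h\alpha(\mathsf{start},\cdot)$, restricted to words of $h$ edges, is a probability distribution on legal runs.

Sum (7) at $t=h$ over the unit vectors $e_1,e_2,e_3$ of the three counters, and keep only these runs. By (5),

$$\delta\,2^{(h-t_0)/2}\le G_{e_1}+G_{e_2}+G_{e_3}.$$

This fails for large $h$, which proves property 3. ∎

### C.2 The Sensors

Take the data of Lemma 6. Put $m=|I|$, $\kappa=1/(4m)$ and $\varepsilon=\kappa/(m+1)$. The family $\mathcal O$ is indexed by $I\cup\{0\}$, where $0$ is a new index.

There are two kinds of features. They use disjoint sets of symbols, so every observation shows which kind occurred.

A *stream feature* is a bit $\zeta\in\{\pm1\}$. The sensors act on it as follows, and we set $s_0=1$.

| Sensor | Output | Probability |
|---|---|---|
| $O_i$, $i\in I$ | $(a,\zeta)$, for $a\in\Sigma$ | $P_i(a)$ |
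| | $\bot_i$ | $1-s_i$ |
| $O_0$ | $(0,\zeta)$ | $1$ |
| $Q$ | $\zeta$ | $\nu$ |
| | $\bot$ | $1-\nu$ |

A *test feature* is a triple $(j,\xi,\zeta)\in I\times\{\pm1\}^2$.

| Sensor | Output | Probability |
|---|---|---|
| $O_i$, $i\in I$ | $(\mathsf{full},i,j,\xi,\zeta)$ | $1/4$ |
| | $(\mathsf{pair},i,\xi)$ | $\kappa$ |
| | $(\mathsf{seed},\ell,\zeta)$, for $\ell\in\Lambda$ | $\kappa\rho_i(\ell)\,\mathbf 1[j=i]$ |
| | $(\mathsf{none},i)$ | the remainder |
| $O_0$ | $(\mathsf{full},0,j,\xi,\zeta)$ | $1/4$ |
| | $(\mathsf{pair},i,-\xi)$, for $i\in I$ | $\kappa$ each |
| | $(\mathsf{none},0)$ | the remainder |
| $Q$ | $(\mathsf{bit},\zeta)$ | $\varepsilon$ |
| | $(\mathsf{sign},\pm\xi)$ | $(1-\varepsilon\pm\frac14)/2$ |

The *score* of an output $(\mathsf{sign},r)$ is $r\xi$. Other outputs have score zero. To reproduce $Q$ on a test feature, it suffices to output the correct bit with probability $\varepsilon$, to output a sign otherwise, and to have expected score $1/4$.

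**Lemma 8.** *The following garblings exist.*

1. *For every prior $p$, one that turns $\sum_ip_iO_i$ into $Q$ and ignores the labels of seeds.*
2. *For every $i\in I$, one that turns both $O_0$ and $O_i$ into $Q$.*
3. *On test features, one that turns every $O_i$ with $i\in I$ into $Q$.*

*Proof.* On stream features, forward an observed bit with probability $\nu/\sum_ip_is_i$ for part 1. For part 2, forward it with probability $\nu/s_i$ from $(a,\zeta)$, and with probability $\nu$ from $(0,\zeta)$. Otherwise output $\bot$.

On test features, any probability not assigned below goes to a uniformly random sign.

*Part 1.* Let $p_{\max}\ge1/(m+1)$ be the largest entry of $p$. Send a seed to $(\mathsf{bit},\zeta)$ with probability $1/((m+1)p_{\max})$. On a feature with first entry $j$, this produces the bit with probability $\varepsilon p_j/p_{\max}$. The deficit is

$$D_j=\varepsilon\Big(1-\frac{p_j}{p_{\max}}\Big)\le\kappa(p_{\max}-p_j)\le\kappa\sum_{i\in I}|p_i-p_0|.$$

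Let $D=\max_jD_j\le\varepsilon$. Send a full observation to $(\mathsf{bit},\zeta)$ with probability $4D_j$, and to $(\mathsf{sign},\xi)$ with probability $1-4D$. The bit now has probability $\varepsilon$, and full observations contribute $1/4-D$ to the score.

Sending every $(\mathsf{pair},i,r)$ to the sign $r$ if $p_i\ge p_0$, and to $-r$ otherwise, would contribute $\kappa\sum_i|p_i-p_0|\ge D$. Do so with the probability that makes the contribution exactly $D$.

*Parts 2 and 3.* Send a full observation to $(\mathsf{bit},\zeta)$ with probability $4\varepsilon$, and to $(\mathsf{sign},\xi)$ otherwise. Each sensor then needs a further score of $\varepsilon$.

For part 3, send every $(\mathsf{pair},i,r)$ to the sign $r$ with probability $\varepsilon/\kappa$.

For part 2, do this only for the given $i$. It contributes $\varepsilon$ under $O_i$ and $-\varepsilon$ under $O_0$. Choose $i'\in I\setminus\{i\}$, and send $(\mathsf{pair},i',r)$ to the sign $-r$ with probability $2\varepsilon/\kappa\le1$. This adds $2\varepsilon$ under $O_0$ and nothing under $O_i$. ∎

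### C.3 Correctness of the Reduction

**Lemma 9.** *If the machine runs forever, then $\mathcal O$ dominates $Q$.*

*Proof.* Let $\alpha$ be the infinite rule of Lemma 6.

**A procedure for stream features.** Suppose the sensor is an unknown $O_i$ with $i\in I$, and we are given a label $\ell\sim\rho_i$. We show how to forward the bits in an independent Bernoulli($\nu$) pattern, simultaneously for all $i$. The procedure never looks at the values of the bits. It outputs $\bot$ whenever it does not forward.

As long as all bits have been forwarded, let $u$ be the letters seen so far. On $(a,\zeta)$, forward with probability $\alpha(\ell,ua)/\alpha(\ell,u)$. By (3), the first $t$ bits are all forwarded with probability $\nu^t$. So after any such pattern, the next bit is forwarded with conditional probability $\nu$.

After its first output $\bot$, the procedure forwards only if it has seen $\bot_i$, and hence knows $i$. Let $f_i$ be the conditional probability under $O_i$ that it has seen $\bot_i$, given the output pattern so far. This number is determined by the procedure at earlier steps.

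We have $f_i\ge1/2$. If the last output was a forwarded bit, then $f_i=1$. If it was $\bot$, note that the last step shows $\bot_i$ with probability $1-s_i\ge1/2$, and that $\bot_i$ always produces $\bot$.

When the procedure knows $i$ and receives a bit, it forwards with probability $\nu/(s_if_i)\le1$. Given the pattern, the next bit is then forwarded with probability $f_is_i\cdot\nu/(s_if_i)=\nu$, as required.

**The converter.** Fix a prior $p$. On stream features, the likelihood of an observation is a factor depending only on the sensor and the observation, times an indicator that the observation agrees with the feature. So the posterior over sensors can be computed from the observations alone, and it is correct for every feature sequence consistent with them.

Up to and including the first test feature, apply part 1 of Lemma 8 with the posterior given the earlier observations. For every fixed feature sequence, each of these outputs has law $Q(x_t,\cdot)$ given the past.

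The rest depends on the first test observation.

- If it is not a seed, it is impossible outside some pair $\{O_0,O_i\}$. Use part 2 of Lemma 8 from then on.
- If it is a seed with label $\ell$, the index of the sensor lies in $I$. Use part 3 of Lemma 8 on later test features. Run the procedure above, with label $\ell$, on later stream features.

In the second case, condition on the sensor $O_i$ and on everything so far except the label. No output has used the label, so it still has law $\rho_i$.

In both cases, the later outputs therefore have the product law prescribed by $Q$, given the sensor and the earlier outputs. Thus (2) holds for every $H$, and Lemma 2 applies. ∎

**Lemma 10.** *If $\mathcal O$ dominates $Q$, then the machine runs forever.*

*Proof.* Fix $h$. By Lemma 2, the uniform prior on $I\cup\{0\}$ has an exact converter of length $h+1$. Its restriction to any shorter length is also exact.

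**The first step.** Consider a test feature. Under the uniform prior, the probability of every observation other than a full one is independent of $\xi$. For pair observations, this holds because $p_i=p_0$. Averaged over $\xi$, these observations contribute zero to the score.

Full observations have total probability $1/4$, and the expected score must be $1/4$. So they must always be sent to $(\mathsf{sign},\xi)$.

The sensor $Q$ never reports a wrong value of $\zeta$. Pair and none observations occur under both values of $\zeta$, so they are never sent to a bit. Thus $(\mathsf{bit},+1)$ is produced only from observations $(\mathsf{seed},\ell,+1)$. On a feature with first entry $j$, these occur only under $O_j$.

**Later steps.** On a stream feature, the converter cannot output a bit upon reading $\bot_j$, on any history of positive probability. Flipping the current feature would leave the probability of that history unchanged and make the output wrong for one of the two values.

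**The survival rule.** For $u=a_1\cdots a_t$, let $\alpha(\ell,u)$ be the probability that the converter outputs

$$(\mathsf{bit},+1),\ +1,\ \dots,\ +1$$

on the input

$$(\mathsf{seed},\ell,+1),\ (a_1,+1),\ \dots,\ (a_t,+1).$$

This is a survival rule of depth $h$, and it does not depend on $j$.

Apply (2) to this output and to the features $(j,+1,+1),+1,\dots,+1$. By the two preceding steps,

$$\frac{\kappa}{m+1}\sum_\ell\sum_{u\in\Sigma^t}\rho_j(\ell)P_j(u)\,\alpha(\ell,u)=\varepsilon\nu^t\qquad(j\in I,\ t\le h).$$

Since $\varepsilon=\kappa/(m+1)$, the rule is $\nu$-geometric. As $h$ was arbitrary, Lemma 6 shows that the machine does not halt. ∎

*Proof of Theorem 5.* Lemmas 9 and 10 reduce non-halting to domination.

For the other two problems, let $\mathcal F$ consist of $\mathcal O$ and $Q$, on the disjoint union of their observation sets. The first observation shows whether the sensor is $Q$, so

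$$V_\tau(\mathcal F)=\min\{V_\tau(\mathcal O),V_\tau(Q)\}.$$

By Lemma 8, $Q$ is a garbling of every $O_i$, and hence $V_\tau(Q)\le V_\tau(O_i)$. So $\mathcal F$ has the saddle-point property exactly when $\mathcal O$ dominates $Q$. In that case, $\mathcal F$ collapses to $Q$. Conversely, collapse implies the saddle-point property by Proposition 1.

For a fixed machine, only the distributions $\rho_i$ depend on the input. The numbers of sensors, features and observations are therefore fixed.

Finally, values are continuous in the data of a task and computable for rational tasks. So a failure of domination, or of the saddle-point property, has a rational witness task. By Proposition 1, a failure of collapse is witnessed by one rational task for each member. All three problems are thus co-recursively enumerable. ∎
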